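\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{problem}
  {\begin{center}\begin{minipage}{.80\linewidth}}
  {\end{minipage}\end{center}}

\newcommand{\name}[1]{\text{\normalfont\scshape #1}}
\newcommand{\LB}{\name{Local-Backbone}}
\newcommand{\ILB}{\name{Iterative-Local-Backbone}}
\newcommand{\SUS}{\name{Small-Unsatisfiable-Subset}}
\newcommand{\Clique}{\name{Clique}}
\newcommand{\CNF}{\name{CNF}}
\newcommand{\Horn}{\name{Horn}}
\newcommand{\DefHorn}{\name{DefHorn}}
\newcommand{\NUHorn}{\name{NUHorn}}
\newcommand{\W}{\text{\normalfont W[1]}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\fpt}{\leq_{\mathrm{fpt}}}

\title{Local Backbones and Cliques:\\ A Short Proof of W[1]-Completeness}
\author{Claude}
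\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A variable is a $k$-backbone of a CNF formula if at most $k$ of the clauses
suffice to fix its value. De Haan, Kanj and Szeider proved that recognizing
$k$-backbones is \W-complete with parameter~$k$, even for definite Horn 3CNF
formulas with one unit clause and for Horn 3CNF formulas with no unit clause.
We prove this theorem by one direct reduction to \Clique{} and one direct
reduction from \Clique. The second uses a triangular array of implications,
which covers both Horn classes and also shows that the iterative variant is
\W-hard for Horn 3CNF formulas with no unit clause. The only result we assume
is the \W-completeness of \Clique.
\end{abstract}

\section{Introduction}

When all models of a propositional formula agree on a variable, that variable
is called a \emph{backbone}. Sometimes a few clauses account for the
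agreement. De Haan, Kanj and Szeider~\cite{HKS13} speak of a
\emph{$k$-backbone} when at most $k$ clauses do so. Fixing such a variable and
simplifying the formula may create further $k$-backbones, and the variables
reached by repeating this step are the \emph{iterative $k$-backbones}.

\paragraph{Finding Local Backbones}
For a class $\CCC$ of CNF formulas, the following problem was introduced
in~\cite{HKS13}.
\begin{problem}
$\LB[\CCC]$

\emph{Instance:} a triple $(\varphi,x,k)$, where $\varphi\in\CCC$, the variable
$x$ occurs in $\varphi$, and $k$ is a positive integer.

\emph{Parameter:} $k$.

\emph{Question:} Does some set of at most $k$ clauses of $\varphi$ entail $x$
or entail $\neg x$?
\end{problem}
The problem $\ILB[\CCC]$ has the same instances and asks whether $x$ is an
iterative $k$-backbone. We omit $\CCC$ when all CNF formulas are allowed.

\paragraph{Results}
We give a short proof of the main theorem of~\cite{HKS13}, the
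\W-completeness of \LB, under all the syntactic restrictions for which it is
proved there. Table~\ref{tab:results} lists the statements; they comprise
Theorems~1--3 and Corollary~3 of that paper. Its algorithms for tractable cases
are separate results, which we do not revisit.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}\toprule
$\CCC$ & $\LB[\CCC]$ & $\ILB[\CCC]$\\ \midrule
$\CNF$ & \W-complete & \W-hard\\
$\DefHorn\cap3\CNF$, one unit clause & \W-complete & --\\
$\NUHorn\cap3\CNF$ & \W-complete & \W-hard\\ \bottomrule
\end{tabular}
\caption{The statements proved in Theorem~\ref{thm:main} (middle column) and
Corollary~\ref{cor:iter} (right column). See Section~\ref{sec:logic} for the
notation.}
\label{tab:results}
\end{table}

The original proof settles the general problem by translating it to and from
\SUS, and then invoking the \W-completeness theorem of Fellows, Szeider and
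Wrightson~\cite{FSW06} for that problem. For Horn formulas, it reduces
\name{Multicolored-Clique} to a hyperpath problem, modifies the reduction to
break up a long clause, and encodes hyperpaths separately for each of the two
classes.

Two observations replace these steps. First, satisfiability of a list of
clauses depends only on where their literals clash. This information concerns
two clauses at a time, so the search for a small witness is a clique problem
(Section~\ref{sec:upper}). Second, a vertex can be tested against the earlier
vertices of a clique one at a time. Each implication then both checks an edge
and passes on the outcome of the previous checks (Section~\ref{sec:lower}). No
long clause is needed to collect the checks, and each Horn class is reached by
adding a single clause to the same formula.

\paragraph{Related Work}
The closest earlier works are~\cite{HKS13} and~\cite{FSW06}; the
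article~\cite{HKS17} continues this line and extends it to constraint
satisfaction. From~\cite{HKS13} we keep the idea of deriving a target variable
from a source variable under a budget that leaves no clause to spare. Our
implications imitate forward checking~\cite{HE80}. Storing a vertex and testing
it against a sequence of chosen vertices also occurs in a reduction of Chini,
Meyer and Saivasan~\cite{CMS18} for a verification problem.

For membership we follow the standard strategy of enumerating the possible
shapes of a small witness. The shapes we use are the spanning matings of
Andrews~\cite{And81} and Bibel~\cite{Bib83}. The bound on clause size in
Lemma~\ref{lem:width} is known: in~\cite{HKS13} such a bound is deduced from
Tarsi's Lemma~\cite{AL86}. We give a direct argument, for which we claim no
novelty.

\section{Preliminaries}

\subsection{CNF Formulas and Local Backbones}
\label{sec:logic}

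We treat a formula as a finite set of clauses, and a clause as a finite set of
literals no two of which are complementary. The complement of a literal $l$ is
written $\overline{l}$, and $\models$ denotes entailment. A \emph{unit clause}
has exactly one literal. A formula belongs to $3\CNF$ if each clause has at
most three literals, to $\Horn$ if each clause has at most one positive
literal, and to $\DefHorn$ if each clause has exactly one positive literal. The
members of $\Horn$ with no unit clause form the class $\NUHorn$. We write the
clause $\{\neg a_1,\dots,\neg a_r,b\}$ as a \emph{rule}
$a_1\wedge\dots\wedge a_r\to b$, with \emph{premises} $a_1,\dots,a_r$ and
\emph{head}~$b$.

A \emph{selection} for a set or list of clauses picks one literal from each
clause. It is \emph{consistent} if no two picked literals are complementary.
The clauses are satisfiable exactly when they have a consistent selection:
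given a model, pick true literals; given a consistent selection, make its
literals true.

A \emph{witness} for a variable $x$ in $\varphi$ is a subset
$\psi\subseteq\varphi$ with $\psi\models x$ or $\psi\models\neg x$. We call $x$
a \emph{backbone} if it has a witness, and a \emph{$k$-backbone} if it has a
witness with at most $k$ clauses. Let $\varphi|_l$ result from $\varphi$ by
discarding the clauses that contain $l$ and erasing $\overline{l}$ from the
others. The \emph{iterative $k$-backbones} of $\varphi$ are defined
inductively. They are the $k$-backbones of $\varphi$, together with the
iterative $k$-backbones of $\varphi|_l$ whenever $\varphi\models l$ and the
variable of $l$ is a $k$-backbone of~$\varphi$.

\subsection{Parameterized Complexity}

An \emph{fpt-reduction} maps each instance $(I,k)$ of a parameterized problem
$L$ to an equivalent instance $(I',k')$ of a problem $L'$, in time
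$f(k)|I|^{O(1)}$ and with $k'\leq f(k)$, for some computable function $f$. We
then write $L\fpt L'$. The problem \Clique{} asks whether a simple graph has
$k$ pairwise adjacent vertices, with parameter~$k$. Downey and
Fellows~\cite{DF95} proved it \W-complete under fpt-reductions. Hence $L$ is in
\W{} if $L\fpt\Clique$, and $L$ is \W-hard if $\Clique\fpt L$.

\section{Local Backbones and Cliques}
\label{sec:upper}

We begin with membership in \W. The first lemma allows us to ignore long
clauses.

\begin{lemma}
\label{lem:width}
Let $\psi$ be a formula that entails a literal $l$, while no proper subset of
$\psi$ does. Then each clause of $\psi$ has at most $|\psi|$ literals.
\end{lemma}
\begin{proof}
Let $c\in\psi$. By minimality, $(\psi\setminus\{c\})\cup\{\{\overline{l}\}\}$
has a consistent selection, which picks at most $|\psi|$ literals. Since
$\psi\models l$, no literal of $c$ extends this selection consistently. So
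every literal of $c$ is the complement of a picked literal.
\end{proof}

\begin{lemma}
\label{lem:upper}
$\LB\fpt\Clique$.
\end{lemma}
\begin{proof}
Consider an instance $(\varphi,x,k)$. We may assume that $\varphi$ does not
contain the empty clause, since otherwise the answer is yes. Put
\[
C_0=\{\{x\},\{\neg x\}\},\qquad
C_1=\dots=C_k=\{\,c\in\varphi : |c|\leq k\,\}.
\]
By Lemma~\ref{lem:width}, $x$ is a $k$-backbone if and only if some list
$(c_0,\dots,c_k)\in C_0\times\dots\times C_k$ is unsatisfiable. (A witness is
nonempty, so it can be padded to length $k$ by repeating a clause.) Enumerate
the literals of each clause $c\in C_0\cup C_1$ as $c[1],\dots,c[k]$, again with
repetitions where needed.

Let $P=\{0,\dots,k\}\times\{1,\dots,k\}$, viewed as an array of positions with
$k+1$ rows. A \emph{pattern} is a graph $H$ on $P$ whose edges join different
rows, such that every choice of one position per row includes both ends of some
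edge. A list \emph{fits} $H$ if $c_i[a]$ and $c_j[b]$ are complementary for
every edge $\{(i,a),(j,b)\}$ of~$H$. A list that fits a pattern has no
consistent selection, and so is unsatisfiable. Conversely, an unsatisfiable
list fits the pattern formed by all pairs of positions at which it has
complementary literals.

For each pattern $H$, form a graph $G_H$ on the pairs $(i,c)$ with
$0\leq i\leq k$ and $c\in C_i$. Join $(i,c)$ to $(j,d)$ if $i\neq j$ and the
literals $c[a]$ and $d[b]$ are complementary for all $a,b$ such that
$\{(i,a),(j,b)\}$ is an edge of~$H$. A $(k+1)$-clique of $G_H$ has one vertex
for each $i$, so these cliques correspond exactly to the lists that fit~$H$.
Thus $x$ is a $k$-backbone if and only if the disjoint union of the graphs
$G_H$ has a $(k+1)$-clique.

Exhaustive search lists all patterns in time depending only on $k$. Each $G_H$
has at most $k|\varphi|+2$ vertices and is built in time polynomial in $k$ and
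the input size. This gives an fpt-reduction.
\end{proof}

\section{Local Backbones of Horn Formulas}
\label{sec:lower}

For hardness, fix a graph $G=(V,E)$ with $V\neq\emptyset$ and an integer
$k\geq1$, and put $K=\binom{k+1}{2}$. We use variables $s$, $t$, and
$x_{i,j}^v$ for $1\leq j\leq i\leq k$ and $v\in V$. The intended meaning of
$x_{i,j}^v$ is that $v$ is a candidate for the $i$th vertex of a clique and is
adjacent to the first $j-1$ vertices. Let $\rho$ consist of the rules
\begin{align}
s&\to x_{i,1}^v
  &&(1\leq i\leq k,\ v\in V),\label{r:start}\\
x_{i,j}^v\wedge x_{j,j}^u&\to x_{i,j+1}^v
  &&(1\leq j<i\leq k,\ \{u,v\}\in E),\label{r:step}\\
x_{k,k}^v&\to t
  &&(v\in V).\label{r:end}
\end{align}
A candidate thus moves along row $i$ of a triangular array. Once it reaches the
diagonal, the candidates in later rows are tested against it.

\begin{lemma}
\label{lem:triangle}
The graph $G$ has a $k$-clique if and only if $\psi\models s\to t$ for some
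$\psi\subseteq\rho$ with $|\psi|\leq K+1$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $v_1,\dots,v_k$ form a clique. Take
rule~\eqref{r:start} with $v=v_i$ for each $i$, rule~\eqref{r:step} with
$v=v_i$ and $u=v_j$ for each pair $j<i$, and rule~\eqref{r:end} with $v=v_k$.
These are $k+\binom{k}{2}+1=K+1$ rules. If $s$ is true, they force every
$x_{i,j}^{v_i}$ to be true, by induction on $j$, and hence they force~$t$.

$(\Leftarrow)$ Let $D$ be the set of variables obtained from $\{s\}$ by adding,
as long as possible, the head of a rule of $\psi$ whose premises are already
present. Making exactly the variables in $D$ true satisfies $\psi$ and $s$, so
$t\in D$. Each rule adds at most one variable, so $D$ has at most $K$ members
besides $s$ and~$t$. For $j\geq1$, a variable $x_{i,j+1}^v$ can enter $D$ only
by a rule~\eqref{r:step}. Going backwards along row $i$ therefore gives the
following property.
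\begin{itemize}
\item[$(*)$] If $x_{i,i}^v\in D$ and $1\leq j<i$, then $x_{i,j}^v\in D$, and
$x_{j,j}^u\in D$ for some neighbor $u$ of $v$.
\end{itemize}
Since $t\in D$, some $x_{k,k}^{v_k}$ lies in $D$. By $(*)$ we can choose
$v_1,\dots,v_{k-1}$ so that $x_{i,i}^{v_i}\in D$ for every $i$. By $(*)$ again,
$D$ contains all $K$ variables $x_{i,j}^{v_i}$ with $1\leq j\leq i\leq k$.
Together with $s$ and $t$, these exhaust~$D$. So when we apply $(*)$ to
$x_{i,i}^{v_i}$ and $j<i$, the neighbor $u$ of $v_i$ must be $v_j$. The
vertices $v_1,\dots,v_k$ are therefore pairwise adjacent, and in particular
distinct.
\end{proof}

Adding one clause to $\rho$ now yields either of the two Horn restrictions.

\begin{theorem}
\label{thm:main}
\LB{} is \W-complete. It remains so for formulas in $\DefHorn\cap3\CNF$ with
exactly one unit clause, and for formulas in $\NUHorn\cap3\CNF$.
\end{theorem}
\begin{proof}
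Lemma~\ref{lem:upper} gives membership in all cases. For hardness, construct
from $(G,k)$ the formulas
\[
\varphi_1=\rho\cup\{\{s\}\}\qquad\text{and}\qquad
\varphi_2=\rho\cup\{\{\neg s,\neg t\}\}.
\]
This takes time polynomial in $k$ and the size of $G$. The formula $\varphi_1$
is in $\DefHorn\cap3\CNF$ and has one unit clause, and $\varphi_2$ is in
$\NUHorn\cap3\CNF$.

Both the all-false and the all-true assignment satisfy $\rho$. Hence any
witness in $\varphi_1$ or $\varphi_2$ consists of the added clause and a set
$\psi\subseteq\rho$. The formula $\psi\cup\{\{s\}\}$ has the all-true model, so
it is a witness for $t$ exactly when it entails~$t$. The formula
$\psi\cup\{\{\neg s,\neg t\}\}$ has the all-false model, so it is a witness for
$s$ exactly when it entails~$\neg s$. Each of these two entailments says that
no model of $\psi$ makes $s$ true and $t$ false, that is,
$\psi\models s\to t$. By Lemma~\ref{lem:triangle},
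\begin{align*}
G\text{ has a $k$-clique}
&\iff t\text{ is a $(K+2)$-backbone of }\varphi_1\\
&\iff s\text{ is a $(K+2)$-backbone of }\varphi_2.
\end{align*}
Since $K$ depends only on $k$, both constructions are fpt-reductions from
\Clique.
\end{proof}

The problem \SUS{} asks whether a formula has an unsatisfiable subset of at
most $k$ clauses, with parameter~$k$. Its \W-completeness, on which the
original proof relies, now comes out as a consequence.

\begin{corollary}[\cite{FSW06,HKS13}]
\SUS{} is \W-complete, both in general and for formulas in $\Horn\cap3\CNF$.
\end{corollary}
\begin{proof}
Let $y,z$ be variables not occurring in $\varphi$. Then $\varphi$ has an
unsatisfiable subset of at most $k$ clauses exactly when $y$ is a $k$-backbone
of $\varphi\cup\{\{y,z\}\}$. This gives membership. For hardness, the two
constant assignments show that an unsatisfiable subset of
$\rho\cup\{\{s\},\{\neg t\}\}$ contains both unit clauses. By
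Lemma~\ref{lem:triangle}, there is such a subset with at most $K+3$ clauses
exactly when $G$ has a $k$-clique.
\end{proof}

\section{Iterative Local Backbones}

The formula $\varphi_2$ also settles the iterative problem, because it has at
most one backbone.

\begin{corollary}
\label{cor:iter}
\ILB{} is \W-hard, even for formulas in $\NUHorn\cap3\CNF$.
\end{corollary}
\begin{proof}
The all-false assignment satisfies $\varphi_2$. So does the assignment that
makes $s$ false and every other variable true, because no rule has head~$s$.
Hence no variable other than $s$ is a backbone of $\varphi_2$. By definition, a
formula with an iterative $(K+2)$-backbone must have a $(K+2)$-backbone. Thus
$s$ is an iterative $(K+2)$-backbone of $\varphi_2$ if and only if it is a
$(K+2)$-backbone of $\varphi_2$. By the proof of Theorem~\ref{thm:main}, this
holds exactly when $G$ has a $k$-clique.
\end{proof}

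\section{Conclusions}

The \W-completeness of \LB{} follows from direct reductions to and from
\Clique. In one direction, a minimal witness with at most $k$ clauses has only
short clauses, and the clashes between pairs of clauses certify it. In the
other, a derivation through the triangular array needs a variable in every
cell, and a derivation with only one variable per cell describes a clique. The
bound of three literals per clause is built into this construction, and a
single added clause meets either restriction on unit clauses.

\end{document}
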